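# Minmax regret 1-facility location on path networks with correlated supplies

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $P$ be a path network with $n$ vertices, positive edge lengths and a uniform edge capacity. The vertices hold unknown, divisible supplies that must be evacuated to one facility, and we seek the location that minimizes the maximum regret of the evacuation time. The best known algorithm takes $O(n)$ time, but it requires each supply to vary independently in an interval. We allow the possible supply vectors to form any generalized polymatroid, which covers a fixed total population, bounds on nested districts, and groups of commuters. We solve this problem in $O(n\log n)$ time and $O(n)$ space, provided that the largest and smallest possible supply of a subpath can be obtained in constant time. For intervals together with bounds on the total supply, the time is $O(n)$. We also show that $\Omega(n^2)$ subpath queries are needed by deterministic algorithms under arbitrary subpath bounds, and that the commuter problem is NP-hard when the number of facilities is part of the input.

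*Keywords:* Algorithms; Path networks; Facility location; Minmax regret; Generalized polymatroids

## 1. Introduction

An evacuation facility has to be built before anyone knows where people will be when it is needed. Minmax regret optimization (Kouvelis & Yu, 1997) addresses this by fixing a set of possible *scenarios*. A location is judged by the largest amount by which it can fall behind the best location for the scenario that occurs.

For evacuation to one facility on a path with uniform capacity, the problem was introduced by Cheng et al. (2013), who solved it in $O(n\log^2 n)$ time. Wang (2014) and Higashikawa et al. (2015) reduced the time to $O(n\log n)$, and Bhattacharya and Kameda (2015) reduced it to $O(n)$. Polynomial algorithms are also known for $k$ facilities (Arumugam, Augustine, Golin, & Srikanthan, 2019) and for general capacities (Golin & Sandeep, 2019). In all of this work, the supply of each vertex ranges over its own interval, independently of the others.

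The motivating example in Wang (2014) is a highway whose cities have different populations by day, by night and on holidays. Much of this change is caused by the same people moving between the cities. Independent intervals cannot express this, because they allow a commuter to be at home and at work at once. We therefore ask whether the problem can still be solved in near-linear time when each person is counted only once. We show that it can, for every scenario set that is a generalized polymatroid.

The closest work on dependent supplies is by Fujie, Higashikawa, Katoh, Teruyama, and Tokuni (2020), who also point out this drawback of intervals. They let all supplies be linear functions of a single parameter, and they treat a different objective, the sum of the arrival times, in slightly more than cubic time for uniform capacities. Puerto, Rodríguez-Chía, and Tamir (2009) allow dependent weights in ordered median problems, which have no congestion. We know of no earlier treatment of dependent supplies for the minmax regret of the evacuation time.

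### 1.1. Problem definitions

The vertices $v_1,\ldots,v_n$ of the path, where $n\ge 2$, lie on a line at coordinates $x_1<\cdots<x_n$. We identify $P$ with the segment $[x_1,x_n]$ and put $V=\{1,\ldots,n\}$. A scenario is a nonnegative real vector $s=(w_1,\ldots,w_n)$. For $X\subseteq V$ we write $s(X)=\sum_{j\in X}w_j$. For any set function $f$, we abbreviate $f(\{j,\ldots,k\})$ to $f[j,k]$, which is $0$ if $j>k$. A maximum over an empty set is $-\infty$ unless stated otherwise.

Since supplies are divisible, we may choose units in which both the edge capacity and the time to travel a unit distance are $1$. Following Cheng et al. (2013) and Wang (2014), the evacuation time to a point $x\in P$ is defined as $T(x,s)=\max\{T_L(x,s),T_R(x,s)\}$, where

$$T_L(x,s)=\max_{x_j<x}\{x-x_j+s[1,j]\},\qquad T_R(x,s)=\max_{x_k>x}\{x_k-x+s[k,n]\}.$$

Each term is continuous and is present on an open set of locations. Thus $T$ is lower semicontinuous and attains its minimum on compact sets. The *regret* of $x$ in $s$ is $R(x,s)=T(x,s)-\min_{y\in P}T(y,s)$. For a polytope $\Sigma$ of scenarios, let $R_{max}(x)=\max_{s\in\Sigma}R(x,s)$. We want a point of $P$ that minimizes $R_{max}$. The minimum value is the *minmax regret*.

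Let $b(X)=\max_{s\in\Sigma}s(X)$ and $p(X)=\min_{s\in\Sigma}s(X)$. The set $\Sigma$ is a *generalized polymatroid*, or *g-polymatroid* (Frank & Tardos, 1988), if it equals $\{s\mid p(X)\le s(X)\le b(X)\text{ for all }X\subseteq V\}$, the function $b$ is submodular, $p$ is supermodular, and

$$b(X)-p(Y)\ge b(X\setminus Y)-p(Y\setminus X)\quad\text{for all }X,Y\subseteq V.\tag{1}$$

The following sets, when nonempty, are standard examples.

1. *Intervals with a bounded total.* We require $w_j^-\le w_j\le w_j^+$ for each $j$, and $W^-\le s(V)\le W^+$. This includes the classical model and the case of a fixed population.
2. *Nested districts.* In addition, $s(X)$ has a lower and an upper bound for each $X$ in a laminar family.
3. *Commuters.* Each group $g$ has a size between $\gamma_g^-$ and $\gamma_g^+$, and its members are distributed arbitrarily over a nonempty set $S_g\subseteq V$. Here $b(X)=\sum_{S_g\cap X\ne\emptyset}\gamma_g^+$ and $p(X)=\sum_{S_g\subseteq X}\gamma_g^-$.

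We access $\Sigma$ only by *subpath queries*, each of which returns $b[j,k]$ and $p[j,k]$ for given $j$ and $k$. Arithmetic operations take unit time. In Sections 2–4, $\Sigma$ is a g-polymatroid, and a query takes unit time unless stated otherwise.

Replacing $\Sigma$ by the smallest enclosing intervals can change the answer greatly. On a path of length $1$, let $K\ge1$ commuters move among $v_1,\ldots,v_{n-1}$, and let $v_n$ have $2K$ residents. Then $v_n$ is optimal in every scenario, so the minmax regret is $0$. With intervals, for any $x$ we may put $K$ people on each of at least $(n-2)/2$ vertices on one side of $x$. Comparing $x$ with a weighted median shows that its regret is at least $(n-6)K/4-1$.

### 1.2. Our approach

A straightforward method solves $O(n^2)$ linear programs over $\Sigma$, one for each term of $T(x,s)$ and each vertex or edge that may contain the competing location. The fast algorithms for intervals avoid this through an observation of Cheng et al. (2013): some $2n$ extreme points of $\Sigma$ contain a worst-case scenario for every $x$.

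In our setting, even the set of all extreme points may miss the worst case. Take four vertices at unit spacing, with $K>4$ residents at $v_2$ and $K$ commuters on $\{v_1,v_3\}$. The regret of $v_4$ is at most $K+2$ in both extreme scenarios, but it is at least $3K/2$ when the commuters split evenly.

We replace the $2n$ extreme points by $2n$ faces of $\Sigma$. On each face we must minimize $T(y,s)$ over both $y$ and $s$. The polymatroid intersection theorem eliminates $s$ and leaves the maximum of three terms. One increases with $y$ and one decreases, as for intervals. The third accounts for people who must be on one side of $y$ or the other, and it need not be monotone. We nevertheless find a threshold that determines the minimum and moves only to the right as we pass from one face to the next. It plays the role that the monotone motion of the optimal location plays in Wang (2014). All remaining work is linear, except for two searches in arrays that are Monge by submodularity.

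Section 2 introduces the faces, and Section 3 solves the minimization problems on them. Section 4 derives the minmax regret (Theorem 2). Section 5 proves the two lower bounds (Theorems 3 and 4), and Section 6 lists open questions.

## 2. Preliminaries

Let $f$ be a submodular function on the subsets of a finite set $I$, with $f(\emptyset)=0$. A *base* of $f$ is a vector $u$ with $u(X)\le f(X)$ for all $X\subseteq I$ and $u(I)=f(I)$. We use the following results of Edmonds (1970); see also Fujishige (2005). Part (c) is a form of the polymatroid intersection theorem.

**Fact 1.**

(a) *Every vector $u$ with $u(X)\le f(X)$ for all $X\subseteq I$ is componentwise at most some base of $f$.*

(b) *For every ordering of $I$, some base $u$ satisfies $u(X)=f(X)$ for all initial segments $X$.*

(c) *Let $f'$ also be submodular with $f'(\emptyset)=0$, and let $f$ and $f'$ be nondecreasing. If $f(I\setminus X)+f'(X)\ge f(I)$ for all $X\subseteq I$, then some base $u$ of $f$ satisfies $u(X)\le f'(X)$ for all $X\subseteq I$.*

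We call $u$ a base of a supermodular function $p$ if $-u$ is a base of $-p$. Note that $b$ is nondecreasing, because scenarios are nonnegative.

For $1\le i\le n$, let $\Sigma_i$ be the set of vectors $(u,u')$ such that $u$ is a base of $b$ restricted to $\{1,\ldots,i\}$ and $u'$ is a base of $p$ restricted to $\{i+1,\ldots,n\}$. All these vectors have the same total supply

$$Z_i=b[1,i]+p[i+1,n].$$

For independent intervals, $\Sigma_i$ consists of the single scenario $(w_1^+,\ldots,w_i^+,w_{i+1}^-,\ldots,w_n^-)$. The next lemma is a standard property of g-polymatroids.

**Lemma 1.** *$\Sigma_i\subseteq\Sigma$ for each $i$.*

**Proof.** Let $s\in\Sigma_i$, $I=\{1,\ldots,i\}$ and $I'=V\setminus I$. For any $X\subseteq V$,

$$s(X)\le b(X\cap I)+p(I')-p(I'\setminus X)\le b(X),$$
$$s(X)\ge b(I)-b(I\setminus X)+p(X\cap I')\ge p(X).$$

In each line the first inequality follows from the definition of $\Sigma_i$. The second is (1), applied to the pairs $(X,I')$ and $(I,X)$, respectively. □

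The following lemma extends the exchange argument of Cheng et al. (2013).

**Lemma 2.** *For every $s\in\Sigma$ and every $i$, there is a scenario $s'\in\Sigma_i$ such that $T(y,s')\le T(y,s)+b[1,i]-s[1,i]$ for all $y\in P$.*

**Proof.** By Fact 1(a), we can raise the first $i$ supplies to a base of $b$ and lower the other supplies to a base of $p$. Call the result $s'$. The increases sum to $b[1,i]-s[1,i]$, so no term of $T(y,\cdot)$ grows by more than this amount. □

## 3. Computing the optimal solutions for the sets $\Sigma_i$

In this section we compute, for all $i$, the value

$$B_i=\min\{T(y,s)\mid x_1\le y\le x_i,\ s\in\Sigma_i\}.$$

Locations $y>x_i$ are handled by a separate argument in Section 4.

### 3.1. A formula for a fixed location

We divide $P$ into $2n-1$ *cells*. Cell $2j-1$ is the point $x_j$, and cell $2j$ is the open edge $(x_j,x_{j+1})$. With $y_h=x_{\lceil h/2\rceil}$, the closure of cell $h$ is $[y_h,y_{h+1}]$. The vertices strictly to the left of cell $h$ have indices at most $\ell(h)=\lfloor h/2\rfloor$. Those strictly to its right have indices at least $r(h)=\lceil h/2\rceil+1$. Define

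$$\rho_k=\max_{l\ge k}\{x_l-b[1,l-1]\},\qquad \sigma_k=\max_{l\ge k}\{x_l+p[l,n]\},$$
$$a(j,i)=b[1,i]-b[j+1,i]-x_j,\qquad M(j,k)=x_k-x_j-b[j+1,k-1].$$

For $h\le 2i-1$, define

$$A_i(h)=\max_{j\le\ell(h)}a(j,i),\qquad C_i(h)=\max\{Z_i+\rho_{r(h)},\ \sigma_{r(h)}\},\qquad D(h)=\max_{j\le \ell(h),\ k\ge r(h)}M(j,k).$$

It will be important that $D(h)$ does not depend on $i$.

**Lemma 3.** *If $y$ lies in a cell $h\le 2i-1$, then*

$$\min_{s\in\Sigma_i}T(y,s)=\max\Big\{y+A_i(h),\ \ C_i(h)-y,\ \ \frac{Z_i+D(h)}2\Big\}.\tag{2}$$

**Proof.** Let $t$ be the right-hand side. Consider any $s\in\Sigma_i$, $j\le\ell(h)$ and $k\ge r(h)$. Then $j<i$, and by Lemma 1,

$$s[1,j]\ge b[1,i]-b[j+1,i],\qquad s[k,n]\ge\max\{Z_i-b[1,k-1],\ p[k,n]\},$$
$$s[1,j]+s[k,n]\ge Z_i-b[j+1,k-1].$$

The first two inequalities give $T_L(y,s)\ge y+A_i(h)$ and $T_R(y,s)\ge C_i(h)-y$. The third gives $T_L(y,s)+T_R(y,s)\ge Z_i+D(h)$. Hence $T(y,s)\ge t$.

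We now construct a scenario attaining $t$. Let $I=\{1,\ldots,i\}$, $J=\{1,\ldots,\ell(h)\}$ and $J'=\{r(h),\ldots,i\}$. For $j\in J$ and $k\in J'$, put

$$U_j=t-y+x_j,\qquad U'_k=t+y-x_k-p[i+1,n].$$

The definition of $t$ yields

$$U_j+b[j+1,i]\ge b(I),\qquad U'_k+b[1,k-1]\ge b(I),\qquad U_j+U'_k+b[j+1,k-1]\ge b(I).\tag{3}$$

In particular, $U_j$ and $U'_k$ are nonnegative. For $X\subseteq I$, let

$$f'(X)=\max_{j\in X\cap J}U_j+\max_{k\in X\cap J'}U'_k+b(I)\cdot|X\setminus(J\cup J')|,$$

where an empty maximum is taken to be $0$. Each of the three summands is nondecreasing and submodular.

We claim that $b(I\setminus X)+f'(X)\ge b(I)$ for all $X\subseteq I$. This is clear if $X$ is empty or $X\not\subseteq J\cup J'$. Otherwise, let $j=\max(X\cap J)$ and $k=\min(X\cap J')$, whenever these sets are nonempty. There are three cases.

1. If only $j$ exists, then $I\setminus X\supseteq\{j+1,\ldots,i\}$ and $f'(X)\ge U_j$.
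2. If only $k$ exists, then $I\setminus X\supseteq\{1,\ldots,k-1\}$ and $f'(X)\ge U'_k$.
3. If both exist, then $I\setminus X\supseteq\{j+1,\ldots,k-1\}$ and $f'(X)\ge U_j+U'_k$.

In each case the claim follows from (3), since $b$ is nondecreasing.

By Fact 1(c), the restriction of $b$ to $I$ has a base $u$ bounded by $f'$. As $U_j$ increases with $j$ and $U'_k$ decreases with $k$, we have $u[1,j]\le U_j$ for $j\in J$ and $u[k,i]\le U'_k$ for $k\in J'$. By Fact 1(b), the restriction of $p$ to $V\setminus I$ has a base $u'$ with $u'[k,n]=p[k,n]$ for all $k>i$.

Let $s=(u,u')\in\Sigma_i$. The terms of $T(y,s)$ with indices in $J\cup J'$ are at most $t$, by the choice of $U_j$ and $U'_k$. The term with index $k>i$ equals $x_k-y+p[k,n]\le\sigma_{r(h)}-y\le t$. Hence $T(y,s)\le t$. □

### 3.2. A monotonicity property

For $h\le 2i-1$, let $Q_i(h)$ be the minimum of the right-hand side of (2) over $y\in[y_h,y_{h+1}]$. Explicitly,

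$$Q_i(h)=\max\Big\{L_i(h),\ F_i(h),\ \frac{A_i(h)+C_i(h)}2\Big\},$$

where

$$L_i(h)=y_h+A_i(h),\qquad F_i(h)=\max\Big\{C_i(h)-y_{h+1},\ \frac{Z_i+D(h)}2\Big\}.$$

The values $A_i$, $C_i$ and $D$ at a vertex cell are at most their values at an adjacent edge cell. Including the endpoints of the edges therefore does not lower the overall minimum, and Lemma 3 gives

$$B_i=\min_{h\le 2i-1}Q_i(h).$$

Let $G_i(h)=\min_{g\le h}F_i(g)$, with $G_i(0)=+\infty$. We call a cell $h\le 2i-1$ *good for $i$* if $L_i(h)\le G_i(h-1)$. Since $L_i$ is nondecreasing and $G_i$ is nonincreasing, the good cells are $1,\ldots,h_i$ for some $h_i\ge1$.

**Lemma 4.** *$B_i=\min\{G_i(h_i-1),\,Q_i(h_i)\}$ for each $i$.*

**Proof.** Let $g<h\le 2i-1$. Evaluating the right-hand side of (2) for cell $g$ at $y_{g+1}$ gives

$$F_i(g)\le Q_i(g)\le\max\{y_{g+1}+A_i(g),\,F_i(g)\}\le\max\{L_i(h),\,F_i(g)\}.$$

Taking the minimum over $g<h$, we obtain

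$$G_i(h-1)\le\min_{g<h}Q_i(g)\le\max\{L_i(h),\,G_i(h-1)\}.\tag{4}$$

For the good cell $h=h_i$, this shows that $\min_{g<h_i}Q_i(g)=G_i(h_i-1)$. If $h_i=2i-1$, we are done. Otherwise, cell $h_i+1$ is not good, and (4) gives $\min_{g\le h_i}Q_i(g)\le L_i(h_i+1)$. Every cell $h>h_i$ has $Q_i(h)\ge L_i(h_i+1)$, so these cells can be ignored. □

**Lemma 5.** *$Z_i\le Z_{i+1}$ and $h_i\le h_{i+1}$ for $1\le i<n$.*

**Proof.** The first inequality is (1) with $X=\{1,\ldots,i+1\}$ and $Y=\{i+1,\ldots,n\}$. Since $F_i(h)$ depends on $i$ only through $Z_i$ and is nondecreasing in it, we have $G_{i+1}(h)\ge G_i(h)$.

For $j<i$, submodularity gives $b[1,i]+b[j+1,i+1]\ge b[1,i+1]+b[j+1,i]$, that is, $a(j,i+1)\le a(j,i)$. Thus $L_{i+1}(h)\le L_i(h)$ for $h\le 2i-1$. It follows that every cell that is good for $i$ is good for $i+1$. □

Lemmas 4 and 5 prove the correctness of Algorithm 1.

**Algorithm 1.** Computing $B_1,\ldots,B_n$

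1. Compute all values $Z_i$, $\rho_k$, $\sigma_k$ and $D(h)$, and set $h\leftarrow1$.
2. For $i=1,\ldots,n$:
   - while $h<2i-1$ and $L_i(h+1)\le G_i(h)$, set $h\leftarrow h+1$;
   - set $B_i\leftarrow\min\{G_i(h-1),Q_i(h)\}$.

### 3.3. Implementing the algorithm

The values $Z_i$, $\rho_k$ and $\sigma_k$ take $O(n)$ time. The pair $(i,h)$ changes $O(n)$ times, and each change increases one of its components by one. Suppose that $D$ has been computed and that we know $A_i(h)$ and $G_i(h-1)$ for the current pair. Then $A_i(h+1)$ and $G_i(h)$ each involve at most one further term, so every test and assignment takes constant time. It remains to compute $D$ and to maintain these two values.

**Lemma 6.** *Given $D$, the value $G_i(h-1)$ can be maintained in $O(n)$ total time.*

**Proof.** We have

$$F_i(g)=\max\{Z_i+\rho'(g),\ \sigma'(g),\ (Z_i+D(g))/2\},$$

where $\rho'(g)=\rho_{r(g)}-y_{g+1}$ and $\sigma'(g)=\sigma_{r(g)}-y_{g+1}$ are nonincreasing in $g$.

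We keep a stack of cells. Just before $h$ is increased, we pop cells $g$ as long as $D(g)\ge D(h)$, and then push $h$. A popped cell has $F_{i'}(g)\ge F_{i'}(h)$ for all $i'\ge i$. Hence $G_i(h-1)$ is always the minimum of $F_i$ on the stack. Moreover, $D$ increases from the bottom of the stack to the top.

Consider the two conditions

$$2\rho'(g)+Z_i>D(g)\qquad\text{and}\qquad 2\sigma'(g)-Z_i>D(g).$$

Each holds on a bottom segment of the stack. Let $m_1$ and $m_2$ be the lengths of these segments, and let $m=\max\{m_1,m_2\}$. On the first $m$ entries, $F_i$ equals $\max\{Z_i+\rho',\sigma'\}$ and is nonincreasing. On the remaining entries, it equals $(Z_i+D)/2$ and is increasing. Its minimum is therefore at position $m$ or $m+1$.

We maintain $m_1$ and $m_2$ as pointers that move one step at a time. Since $Z_i$ never decreases, $m_1$ can decrease only at a pop, and $m_2$ can increase only at a push, in each case by at most one. There are fewer than $2n$ pushes, so both pointers move $O(n)$ steps in total. □

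The next lemma uses the candidate list technique of Galil and Giancarlo (1989).

**Lemma 7.** *The value $A_i(h)$ can be maintained in $O(n\log n)$ total time and $O(n)$ space.*

**Proof.** For $j<j'<i'$, the difference

$$a(j,i')-a(j',i')=b[j'+1,i']-b[j+1,i']+x_{j'}-x_j$$

is nondecreasing in $i'$, by submodularity. We maintain a partition of $\{i,\ldots,n\}$ into ranges. Each range is labeled with an index $j\le\ell(h)$ that maximizes $a(j,i')$ for all $i'$ in the range. The label of the first range gives $A_i(h)$. When $i$ increases, we shorten or delete that range.

When $\ell(h)$ increases, a new index $j'<i$ becomes available. If it is the first index, it receives the whole range. Otherwise, by the monotonicity above, the values $i'$ at which $j'$ beats all earlier indices form an initial segment of $\{i,\ldots,n\}$. We delete ranges from the front as long as $j'$ beats their label at their last element. We then find the end of the segment by binary search in the next range, if there is one, and insert the segment if it is nonempty. Each index creates at most one range and causes at most one binary search. □

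**Lemma 8.** *All values $D(h)$ can be computed in $O(n\log n)$ time and $O(n)$ space.*

**Proof.** We initialize $D$ to $-\infty$ and use divide and conquer on the vertex indices. For a range $\{c,\ldots,d\}$ with $c<d$, let $m=\lfloor(c+d)/2\rfloor$. Pairs $(j,k)$ within one half are handled recursively, so consider the pairs with $c\le j\le m<k\le d$.

For $j<j'\le m<k<k'$, submodularity on $\{j+1,\ldots,k-1\}$ and $\{j'+1,\ldots,k'-1\}$ gives

$$M(j,k)+M(j',k')\le M(j,k')+M(j',k).$$

These pairs therefore form a Monge matrix. All its row maxima and column maxima can be found in $O(d-c)$ time by the algorithm of Aggarwal, Klawe, Moran, Shor, and Wilber (1987).

The matrix contributes only to cells $h$ with $2c\le h\le 2d-2$. If $h\le 2m$, every column is admissible, and the contribution is the largest row maximum among rows $c,\ldots,\ell(h)$. If $h>2m$, every row is admissible, and the contribution is the largest column maximum among columns $r(h),\ldots,d$. Two scans update all these cells. Each of the $O(\log n)$ levels of the recursion thus takes $O(n)$ time. □

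For intervals with a bounded total, Lemmas 7 and 8 are not needed. In this case

$$b(X)=\min\{w^+(X),\,W^+-w^-(V\setminus X)\},\qquad p(X)=\max\{w^-(X),\,W^--w^+(V\setminus X)\}.$$

Prefix sums answer subpath queries in constant time. They also give arrays $\varphi_1,\varphi_2,\psi_1,\psi_2$ such that

$$-b[j+1,k]=\max_{e\in\{1,2\}}\{\varphi_e(j)+\psi_e(k)\}\qquad\text{for all } j\le k.$$

We tabulate the prefix maxima of $\varphi_e(j)-x_j$ and the suffix maxima of $\psi_e(k-1)+x_k$. Any value $A_i(h)$ or $D(h)$ is then available in constant time. We have proved the following result.

**Theorem 1.** *If $\Sigma$ is a g-polymatroid with constant-time subpath queries, then $B_1,\ldots,B_n$ can be computed in $O(n\log n)$ time and $O(n)$ space. For intervals with a bounded total, $O(n)$ time suffices.*

## 4. Computing the minmax regret

The value $B_i$ accounts only for competing locations $y\le x_i$. We show that a single further number $\lambda_0$ accounts for the locations $y>x_i$, for all $i$ at once. Let $\alpha_m=\max_{j\le m}\{b[1,j]-x_j\}$, and define

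$$\lambda_0=\min_{1\le m\le n}\max\Big\{x_m,\ \frac{\sigma_{m+1}-\alpha_m}2\Big\},\qquad \lambda_i=x_i+B_i-b[1,i]\quad(1\le i\le n).$$

For $x$ in cell $h$, let

$$R_L(x)=x-\min_{0\le i\le\ell(h)}\lambda_i.$$

Let $R_R(x)$ be the corresponding quantity for the reflected path, evaluated at the reflection of $x$.

**Lemma 9.** *$R_{max}(x)=\max\{R_L(x),R_R(x)\}$ for every $x\in P$.*

**Proof.** We first show that $R_{max}(x)\ge R_L(x)$. The argument for $R_R$ is symmetric.

Suppose $x_i<x$, and let $(y,s)$ attain $B_i$. Then $s\in\Sigma$ by Lemma 1, and

$$R(x,s)\ge x-x_i+b[1,i]-B_i=x-\lambda_i.$$

Next consider $\lambda_0$. Regrets are nonnegative, so we may assume $x>\lambda_0$. Let $m$ attain the minimum that defines $\lambda_0$. By Fact 1(b), some $s\in\Sigma_m$ has $s[1,j]=b[1,j]$ for all $j\le m$ and $s[k,n]=p[k,n]$ for all $k>m$. Any $y\in(\lambda_0,x)$ satisfies $y>x_m$, and hence

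$$T_L(y,s)\ge y+\alpha_m\ge\sigma_{m+1}-y\ge T_R(y,s).$$

It follows that $T(x,s)\ge T_L(y,s)+x-y=T(y,s)+x-y$. Letting $y$ tend to $\lambda_0$ gives $R_{max}(x)\ge x-\lambda_0$.

For the converse, take any $s\in\Sigma$ and an optimal location $y$ for $s$. By symmetry, assume that $T(x,s)=x-x_i+s[1,i]$ with $x_i<x$. We show that $R(x,s)\le R_L(x)$.

1. If $y\le x_i$, then Lemma 2 gives $B_i\le T(y,s)+b[1,i]-s[1,i]$. This rearranges to $R(x,s)\le x-\lambda_i$.

2. If $y>x_i$, let $z=x-R(x,s)=T(y,s)+x_i-s[1,i]$. Since $T(y,s)\ge y-x_i+s[1,i]$, we have $z\ge y$. Let $m$ be the largest index with $x_m\le y$. Then $m\ge i$, $z\ge x_m$, and
$$z+\alpha_m\ge z+s[1,i]-x_i=T(y,s)\ge\sigma_{m+1}-y\ge\sigma_{m+1}-z.$$
Thus $z\ge\lambda_0$, that is, $R(x,s)\le x-\lambda_0$. □

We apply Theorem 1 to the path and to its reflection. After $O(n)$ further time, Lemma 9 describes $R_{max}$ on each cell as the maximum of a line of slope $1$ and a line of slope $-1$. We minimize this expression over the closure of each cell in constant time. At an endpoint of an edge, the true value of $R_{max}$ is at most the expression for that edge, because no additional indices $i$ take part. The best of these $2n-1$ candidates is therefore optimal.

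**Theorem 2.** *Consider a path with uniform capacity and divisible supplies whose scenario set is a g-polymatroid with constant-time subpath queries. The entire function $R_{max}$, an optimal location and the minmax regret can be computed in $O(n\log n)$ time and $O(n)$ space. For intervals with a bounded total, they can be computed in $O(n)$ time.*

**Corollary 1.** *For explicitly given commuter groups, the problem can be solved in $O(N\log^2N)$ time, where $N=n+\sum_g|S_g|$.*

**Proof.** The algorithm uses $p$ only on prefixes and suffixes, and these values can be tabulated in $O(N)$ time. For each group $g$ and each $l\in S_g$, create a point $(l,l')$ of weight $\gamma_g^+$, where $l'$ is the predecessor of $l$ in $S_g$, or $0$ if there is none. Then $b[j,k]$ is the total weight of the points with $j\le l\le k$ and $l'<j$. A range tree with fractional cascading returns this sum in $O(\log N)$ time after $O(N\log N)$ preprocessing. □

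## 5. Lower bounds for two extensions

### 5.1. Arbitrary bounds on subpaths

Our algorithm looks only at subpaths. One might therefore hope for the same running time on every *subpath polytope*, by which we mean a scenario set defined by lower and upper bounds on the sums $s[j,k]$. This is not possible.

**Theorem 3.** *Let $n\ge4$ be even. A deterministic algorithm that computes the minmax regret for all subpath polytopes, and accesses $\Sigma$ only by subpath queries, needs at least $(n/2-1)^2$ queries in the worst case.*

**Proof.** Write $n=2q+2$ and let $x_l=4l$. We describe a scenario by $w_n$ and numbers $\eta_1,\ldots,\eta_{2q}$, where

$$s[1,l]=4l+2+\eta_l\quad(1\le l\le2q),\qquad s[1,n-1]=4n,\qquad 0\le w_n\le 8n+8.$$

Put $\eta_0=0$, and impose $\eta_{l'}-\eta_l\le d(l,l')$ for all $l,l'\in\{0,\ldots,2q\}$, with $d(l,l)=0$. In the *basic instance*, $d(l,l')=2$ whenever $l\ne l'$. A *modified instance* changes one value $d(l,l')$ with $1\le l\le q<l'\le2q$ to $1$. All these sets are subpath polytopes of nonnegative vectors.

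In every instance $d$ satisfies the triangle inequality. For each $l$, the choice $\eta_j=d(l,j)-d(l,0)$ is therefore feasible, and it attains all the bounds $d(l,l')$. It follows that the instance modified at $(l,l')$ answers every query as the basic instance does, except for the query on $\{l+1,\ldots,l'\}$. It suffices to show that each of the $q^2$ modifications changes the minmax regret.

Let $H=4q+6$ and $y=x_{q+1}+z$. When present, the terms of $T(y,s)$ include

- $H+z+\eta_j$, for a vertex $v_j$ to the left of $y$ with $j\le2q$;
- $H-z-\eta_{k-1}+w_n$, for a vertex $v_k$ to the right of $y$ with $2\le k\le n-1$;
- $H-2-z+w_n$, for $v_n$.

If $|z|\ge4$, the term $j=1$ or the term $k=n-1$ is at least $H+2$. If $0<|z|<4$, the terms of the two vertices adjacent to $y$ have average at least $H$. If $z=0$, the terms $j=l$ and $k=l'+1$ have average at least $H-d(l,l')/2$, for any $1\le l\le q<l'\le2q$.

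Hence $\min_{y,s}T(y,s)$ is at least $H-1/2$ in a modified instance. In the basic instance it is $H-1$, attained by $z=0$, $w_n=0$, $\eta_1=\cdots=\eta_q=-1$ and $\eta_{q+1}=\cdots=\eta_{2q}=1$.

Every scenario has $T(x_n,s)=4n+4$. So $R_{max}(x_n)$ equals $4n+5-H$ in the basic instance and is smaller by at least $1/2$ in a modified one. Finally, the choice $w_n=8n+8$ shows that $R_{max}(x)\ge4n+4$ for all $x<x_n$. Thus $x_n$ is optimal in every instance, and the theorem follows. □

### 5.2. Several facilities

In the $k$-facility problem of Arumugam et al. (2019), a *plan* divides the vertices into $k$ consecutive blocks and places one facility on the subpath spanned by each block. Its cost in a scenario is the largest evacuation time of a block, where a one-vertex block takes time $0$. Its regret is measured against the best plan for that scenario. For independent intervals, they solve the problem in $O(n^3\log n)$ time for every $k$.

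**Theorem 4.** *If $k$ is part of the input, computing the minmax regret for $k$ facilities on a path is NP-hard in the commuter model, even when all group sizes are fixed.*

**Proof.** We reduce from vertex cover (Karp, 1972). Given a graph with $q$ vertices and $m\ge1$ edges, and an integer $2\le k\le q+1$, we ask whether there is a vertex cover of size at most $k-1$.

The path consists of the $q$ graph vertices followed by $k+1$ *extra* vertices, and it has total length $\varepsilon=1/(8k)$. For each graph edge there is a group of size $1$ on its two endpoints. One further group, of size $m$, is distributed over the extra vertices.

Suppose that a cover exists, and consider any plan. Some extra vertex has no facility. Put the large group there, and put each small group on a vertex of the cover. The plan then costs at least $m$. Since at most $k$ vertices are occupied, the best plan costs at most $\varepsilon$. The minmax regret is therefore at least $m-\varepsilon$.

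Suppose that no cover exists. In any plan, either no extra vertex has a facility, or at most $k-1$ graph vertices have one. In both cases some group has no facility at any of its vertices. In every scenario, at least one unit of supply must then enter the facilities from their $2k$ sides, so every plan costs at least $1/(2k)=4\varepsilon$. On the other hand, a plan that makes the graph vertices one block always costs at most $m+\varepsilon$. The minmax regret is therefore at most $m-3\varepsilon$. □

## 6. Concluding remarks

We have shown that minmax regret 1-facility location on a path with uniform capacity and divisible supplies does not need independent supplies to be solved quickly. The $O(n\log n)$ time and $O(n)$ space bounds of Wang (2014) hold for every g-polymatroid with constant-time subpath queries. The $O(n)$ time bound of Bhattacharya and Kameda (2015) continues to hold when the total supply is bounded or fixed.

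Only the Monge searches of Lemmas 7 and 8 take more than linear time, and we do not know whether $O(n)$ time is possible for all g-polymatroids. It is also open whether a near-linear algorithm exists for commuters on trees, where the third term of (2) would have to couple more than two branches.
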